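\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\ri}{\mathrm{ri}}

\begin{document}

\title{Explicit Conditions for the Existence of the MLE in the $p_1$ Model,\\ and Their Sharp Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{RPF10} characterized the existence of the maximum likelihood estimator (MLE) in the Holland--Leinhardt $p_1$ model on $n$ nodes, and the support of the extended MLE, by means of a cone with $2n(n-1)$ generators. We replace this cone by explicit inequalities in the sufficient statistics, for both constant and edge-dependent reciprocation. The inequalities can be checked in $O(n)$ operations. They decide existence for every network whose degrees are at most $\sqrt{2n}-5$, and for many dense networks. This range is sharp up to an additive constant: at maximum degree $\sqrt{2n}+O(1)$, every pointed rational cone occurs as the cone of directions of recession of the likelihood. For arbitrary networks we reduce both questions to one linear program of size $O(n\log^2 n)$. Conversely, every homogeneous linear system of size $L$ is encoded by a network on $O(L)$ nodes.\\

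\noindent{\bf Keywords}: Algebraic statistics, Extended maximum likelihood estimator, Facial set, Marginal polytope, $p_1$ model, Universality.
\end{abstract}

\section{Introduction}

\cite{HL81} introduced the $p_1$ model to account for three features of a directed network: how many ties each node sends, how many it receives, and how often ties are returned. Each dyad is observed only once, so the MLE often fails to exist. The main theorem of \cite{RPF10} says that it exists exactly when the sufficient statistic lies in the relative interior of the marginal cone, and that the support of the extended MLE is a facial set of that cone. The theorem does not say what the faces are, and applying it requires linear programs with $\Theta(n^2)$ variables or constraints. For the undirected $\beta$-model, explicit inequalities are available \citep{RPF13}. To our knowledge, none have been shown to characterize existence in the presence of reciprocation. Section~\ref{sec:earlier} reviews the literature.

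Our main result, Theorem~\ref{thm:main}, gives such inequalities and identifies the support of the extended MLE, under a condition on the degrees. In particular, it settles existence for all networks with maximum degree $\Delta\le\sqrt{2n}-5$. Theorem~\ref{thm:univ} shows that the picture changes completely just above this value, where the existence problem contains arbitrary systems of linear inequalities. In Section~\ref{sec:comp} we treat all networks, with no condition on the degrees, and reduce the size of the linear program from $\Theta(n^2)$ to $O(n\log^2n)$. We also show there that the existence problem is P-complete and that the marginal polytope has $2^{\Theta(n\log n)}$ facets.

\section{The $p_1$ model: notation and background}

Let $x$ be a loopless directed graph on the nodes $1,\dots,n$, where $n\ge3$. Each dyad $(i,j)$ is in one of the four states $00,10,01,11$. We call these \emph{null}, \emph{one-way} $i\to j$, \emph{one-way} $j\to i$, and \emph{mutual}. A mutual dyad contains both arcs $(i,j)$ and $(j,i)$; the notation $i\to j$ is reserved for one-way arcs. A \emph{cell} $(i,j,s)$ is a dyad together with a state. It is identified with $(j,i,\bar s)$, where $\bar s$ is $s$ read backwards.

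In the $p_1$ model the dyads are independent. Up to a normalizing constant $\lambda_{i,j}$, the log-probabilities of the four states are
\[
0,\qquad \alpha_i+\beta_j+\theta,\qquad \alpha_j+\beta_i+\theta,\qquad \alpha_i+\beta_j+\alpha_j+\beta_i+2\theta+\rho_{i,j}.
\]
Reciprocation is \emph{zero} if $\rho_{i,j}=0$, \emph{constant} if $\rho_{i,j}=\rho$, and \emph{edge-dependent} if $\rho_{i,j}=\rho+\rho_i+\rho_j$. After absorbing $\theta$ into $\alpha$, we can write these four numbers as
\begin{equation}\label{eq:scores}
0,\qquad w_{ij}=\alpha_i+\beta_j,\qquad w_{ji}=\alpha_j+\beta_i,\qquad \gamma_i+\gamma_j .
\end{equation}
We call $u=(\alpha,\beta,\gamma)$ a \emph{direction}, and the numbers \eqref{eq:scores} the \emph{scores} of the four cells under $u$. With edge-dependent reciprocation, every $u\in\R^{3n}$ is a direction. With constant reciprocation we require $\gamma_i=\alpha_i+\beta_i+\rho/2$ for some $\rho$, and with zero reciprocation also $\rho=0$. As $n\geq 3$, the directions whose scores all vanish form the line $\Lambda=\{(c\mathbf 1,-c\mathbf 1,0):c\in\R\}$.

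Let $d_i^+$ and $d_i^-$ be the out- and in-degree of node $i$, and let $m_i$ be its number of mutual dyads. Put
\[
e=\sum_i d_i^+,\qquad m=\frac12\sum_i m_i,\qquad \epsilon_i=d_i^+-d_i^-,\qquad \Delta=\max_i\max(d_i^+,d_i^-).
\]
The sufficient statistics of the three models are $(d^+,d^-)$, $(d^+,d^-,m)$ and $(d^+,d^-,m_1,\dots,m_n)$.

We identify $x$ with the indicator vector of its observed cells. The design matrix $A$ has one column for each cell and one row for each parameter, including the $\lambda_{i,j}$. The marginal polytope $P_A$ is the convex hull of the vectors $Ax$, and the marginal cone $C_A$ is generated by the columns of $A$. The extended MLE $\hat p$ maximizes the likelihood over the closure of the model and satisfies $A\hat p=Ax$. We write $\F(x)$ for its support. The MLE exists when $\F(x)$ contains every cell.

\subsection{Earlier results}\label{sec:earlier}

For an observed network, the theorem that we improve reads as follows.

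\begin{theorem}[\citealp{RPF10}]\label{thm:RPF}
The MLE exists if and only if $Ax\in\ri(C_A)$. In general, $\F(x)$ indexes the columns of $A$ that lie on the smallest face of $C_A$ containing $Ax$.
\end{theorem}

Criteria of this kind hold in much greater generality; see \cite{Geyer09}, \cite{FR12} and, most recently, \cite{SHR26}. Applied to the $p_1$ model, they give linear programs of size $\Theta(n^2)$. \cite{RPF13} develop the polyhedral approach for the $\beta$-model and return to $p_1$ in their supplement. With zero reciprocation, $p_1$ is a Rasch model with the diagonal missing, and existence amounts to strong connectivity of an auxiliary digraph \citep{Fischer81}. Existence with probability tending to one, under growth conditions on the true parameters, is studied by \cite{YLZ16} for zero reciprocation and by \cite{YLZ26} for a model with reciprocation. For a given network, the latter paper states a convex hull condition and circumvents it by penalization. Our results concern the network actually observed and assume nothing about the true parameters.

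The closest combinatorial work is by \cite{JZT15}. They note that $2m\le\sum_i\min(d_i^+,d_i^-)$ and prove that it is NP-complete to decide whether some network with given degrees attains this bound. They also give a sufficient condition for attaining it, which involves a bound of order $\sqrt n$ on $\Delta$. Degree conditions of this type go back to \cite{ZZ92}; see \cite{BR17} for directed graphs. These results concern integer realizations and do not determine the relative interior of $P_A$.

\section{Maximum Likelihood Estimation with Reciprocation}

\subsection{Geometric and combinatorial preliminaries}

Call a cell \emph{optimal} for $u$ if its score is maximal among the four cells of its dyad, and let
\[
R(x)=\{\text{directions } u:\ \text{every observed cell is optimal for } u\}.
\]
This is the normal cone of $P_A$ at $Ax$, and its elements are the directions of recession of \cite{Geyer09}. We use Theorem~\ref{thm:RPF} in the following standard dual form.

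\begin{lemma}\label{lem:dual}
A cell belongs to $\F(x)$ if and only if it is optimal for every $u\in R(x)$, or equivalently for any one $u\in\ri(R(x))$. The MLE exists if and only if $R(x)=\Lambda$.
\end{lemma}

\begin{proof}
The value of a functional $(\lambda,u)$ on the column $(i,j,s)$ of $A$ is $\lambda_{i,j}$ plus the score of that cell. The functional defines a face of $C_A$ containing $Ax$ exactly when it is nonpositive on all columns and zero on the observed ones. This means that $u\in R(x)$ and that $-\lambda_{i,j}$ is the maximal score of the dyad $(i,j)$. The columns on this face are the optimal cells, and intersecting all such faces gives the first description of $\F(x)$. The second follows because a linear function that is nonnegative on $R(x)$ and zero at a relative interior point is zero on $R(x)$. Finally, all cells are optimal exactly when all scores vanish.
\end{proof}

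For each node define
\[
\delta_i=\begin{cases}\min(d_i^+,\,d_i^-)&\text{for zero or constant reciprocation,}\\
\min(d_i^+-m_i,\ d_i^--m_i,\ m_i)&\text{for edge-dependent reciprocation.}\end{cases}
\]
Let $\delta_{(1)}\le\dots\le\delta_{(n)}$ be these numbers in increasing order. Our degree condition is
\begin{equation}\label{eq:D}
\sum_{1\le i\le n-4\Delta-3}\delta_{(i)}>\binom{\Delta+1}{2}.
\end{equation}
It allows nodes of degree zero. It also allows degrees linear in $n$: for example, it holds if $\delta_{(1)}\geq1$, $\Delta\le n/8-1$ and $\Delta(\Delta+1)\le n\delta_{(1)}$.

Let $W=\{i:\delta_i>0\}$, and call $B\subseteq W$ \emph{large} if $|W\setminus B|\le4\Delta+3$. Under \eqref{eq:D}, every large set satisfies $\sum_{i\in B}\delta_i>\binom{\Delta+1}2$ and in particular is nonempty. Write $e(X,Y)$ for the number of arcs $(i,j)$ with $i\in X$ and $j\in Y$.

\begin{lemma}\label{lem:count}
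Assume \eqref{eq:D}. Let $X,Y$ be sets of nodes with $e(X,Y)\ge\binom k2$, where $k=\min(|X|,|Y|)$. Then there is no large set $B$, disjoint from $X\cup Y$, in which every node $i$ receives at least $\delta_i$ arcs from $X$ and sends at least $\delta_i$ arcs to $Y$.
\end{lemma}

\begin{proof}
Suppose that $B$ is such a set. If $k=|X|$, counting the arcs with tail in $X$ gives
\[
\sum_{i\in B}\delta_i\le k\Delta-\binom k2=\sum_{q=0}^{k-1}(\Delta-q)\le\binom{\Delta+1}2,
\]
a contradiction. If $k=|Y|$, count the arcs with head in $Y$.
\end{proof}

\subsection{Existence of the MLE: explicit conditions}

For disjoint, possibly empty, sets of nodes $S$ and $T$, consider the inequality
\begin{equation}\label{eq:ST}
e-2m\ \ge\ \sum_{i\in S}\epsilon_i-\sum_{j\in T}\epsilon_j-|S|\,|T|.
\end{equation}
Table~\ref{tab:ineq} lists the inequalities that we need. In each row, the slack of the inequality is a combination, with positive coefficients, of the counts of the cells in the last column. This is clear except for \eqref{eq:ST}.

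To verify it there, define $u(b)=(b-\mathbf 1,-b,0)$ for $b\in\R^n$. This is a direction of the constant reciprocation model, with $\rho=2$. It gives score $0$ to null and mutual cells, and score $b_i-b_j-1$ to $i\to j$. For $b=\mathbf 1_S-\mathbf 1_T$, the observed scores sum to $\sum_S\epsilon_i-\sum_T\epsilon_j-(e-2m)$, while the maximal scores of the dyads sum to $|S||T|$. The slack of \eqref{eq:ST} is the difference, and the cells listed in the table are exactly those that are not optimal for $u(b)$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Reciprocation & Inequality & Cells excluded when equality holds\\
\hline\hline
zero or constant & $d_i^+\ge0$ & all cells containing an arc out of $i$\\
 & $d_i^-\ge0$ & all cells containing an arc into $i$\\
\hline
constant & $m\ge0$ & all mutual cells\\
 & \eqref{eq:ST} & null and mutual cells between $S$ and $T$, and\\
 & & all $i\to j$ with $b_i\le b_j$, where $b=\mathbf 1_S-\mathbf 1_T$\\
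\hline
edge-dependent & $d_i^+-m_i\ge0$ & all one-way cells out of $i$\\
 & $d_i^--m_i\ge0$ & all one-way cells into $i$\\
 & $m_i\ge0$ & all mutual cells at $i$\\
\hline
\end{tabular}
\caption{Valid inequalities for $P_A$.}\label{tab:ineq}
\end{table}

Call a cell \emph{admissible} if it is not excluded by any inequality of the model that holds with equality at $x$. Since $A\hat p=Ax$, each slack is the same at $\hat p$ as at $x$. Hence, for every network,
\begin{equation}\label{eq:incl}
\{\text{observed cells}\}\subseteq\F(x)\subseteq\{\text{admissible cells}\}.
\end{equation}

The inequalities \eqref{eq:ST} can be checked all at once. In maximizing the right side, we may assume that $\epsilon_i>0$ on $S$ and $\epsilon_j<0$ on $T$. Given $|T|=l$, the best choice of $S$ is $\{i:\epsilon_i>l\}$. So if $\eta_1\ge\dots\ge\eta_\nu$ are the absolute values of the negative $\epsilon_j$, the maximum is
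\[
\Phi=\max_{0\le l\le\nu}\Big\{\eta_1+\dots+\eta_l+\sum_i\max(\epsilon_i-l,0)\Big\}.
\]
Counting sort computes $\Phi$ from the degrees in $O(n)$ operations.

\begin{theorem}\label{thm:main}
If \eqref{eq:D} holds, then $\F(x)$ is the set of admissible cells. If \eqref{eq:D} holds or $\Delta\le\sqrt{2n}-5$, then:
\begin{enumerate}
\item with zero or edge-dependent reciprocation, the MLE exists if and only if $\delta_i>0$ for all $i$;
\item with constant reciprocation, the MLE exists if and only if $\delta_i>0$ for all $i$ and $0<2m<e-\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions in 1 and 2 say that every cell is admissible, so they are always necessary by \eqref{eq:incl}. If they hold and $\Delta\le\sqrt{2n}-5$, then all $\delta_i\geq1$ and $2n\ge(\Delta+5)^2>\Delta^2+9\Delta+6$, which gives \eqref{eq:D}. It therefore suffices to prove the first assertion. Assume \eqref{eq:D} and fix $u\in R(x)$. By Lemma~\ref{lem:dual} and \eqref{eq:incl}, we must show that each admissible cell has the same score as the observed cell of its dyad.

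Call the one-way arcs of $x$ \emph{basic} in the edge-dependent model, and call all its arcs basic in the other two models. Each node $i$ sends at least $\delta_i$ basic arcs and receives at least $\delta_i$. Let $V^+$ and $V^-$ be the sets of tails and of heads of basic arcs. Let $V^0=\{i:m_i>0\}$ in the edge-dependent model, and $V^0=V^+\cap V^-=W$ otherwise. All three sets contain $W$. An admissible cell $i\to j$ has $i\in V^+$ and $j\in V^-$, and an admissible mutual cell has both nodes in $V^0$. Put
\[
\alpha^*=\max_{V^+}\alpha_i,\qquad\beta^*=\max_{V^-}\beta_i,\qquad\gamma^*=\max_{V^0}\gamma_i,\qquad\kappa=\alpha^*+\beta^*.
\]
Let $X\subseteq V^+$, $Y\subseteq V^-$ and $U\subseteq V^0$ be the sets on which the maxima are attained. Choose $i_0\in X$, $j_0\in Y$ and $k_0\in U$.

Null dyads have $\gamma_i+\gamma_j\le0$ and mutual dyads have $\gamma_i+\gamma_j\ge0$. This gives the following fact.
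\begin{itemize}
\item[(M)] If $(i,k_0)$ is null, then $\gamma_i\le-\gamma^*$ and all mutual partners of $i$ lie in $U$. If $\gamma^*>0$, then such a node $i$ is not in $U$; moreover no dyad inside $U$ is null, so $e(U,U)\ge\binom{|U|}2$.
\end{itemize}

\medskip\noindent\emph{Case 1: the model is edge-dependent, or $u$ has $\rho\le0$.}
Every basic arc $(i,j)$ has $w_{ij}\ge0$. For a one-way arc, compare with the null cell. For a basic arc in a mutual dyad, use $w_{ij}+w_{ji}+\rho\ge w_{ji}$.

Suppose that $\kappa>0$. Let $B$ consist of the nodes of $W\setminus\{i_0,j_0\}$ that form null dyads with both $i_0$ and $j_0$. This set is large. For $i\in B$ we have $\beta_i\le-\alpha^*<\beta^*$ and $\alpha_i\le-\beta^*<\alpha^*$. Thus $B$ is disjoint from $X\cup Y$, every basic arc into $B$ comes from $X$, and every basic arc out of $B$ goes to $Y$.

Now take distinct $i\in X$ and $j\in Y$. Their dyad is not null, because $w_{ij}=\kappa>0$. If the arc $(i,j)$ is absent, then $j\to i$ is observed. Hence $w_{ji}\ge\kappa$, which forces $j\in X$ and $i\in Y$. So arcs from $X$ to $Y$ can be missing only inside $X\cap Y$, and at most one is missing from each dyad. With $k=\min(|X|,|Y|)$ we get
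\[
e(X,Y)\ge k^2-k-\binom k2=\binom k2,
\]
contrary to Lemma~\ref{lem:count}.

Therefore $\kappa\le0$, and each basic arc has $0\le w_{ij}\le\kappa\le0$. It follows that $\kappa=0$, $X=V^+$ and $Y=V^-$. All admissible one-way cells thus have score $0$.

With zero or constant reciprocation, admissible mutual cells now have score $\rho$. If such a cell exists in the constant model, then $m>0$, and an observed mutual dyad gives $\rho\ge0$, so $\rho=0$.

In the edge-dependent model, the nodes of $W$ that form null dyads with $k_0$ are a large set. By (M) and Lemma~\ref{lem:count} for the pair $U,U$, we have $\gamma^*\le0$. Every node of $V^0$ has a mutual partner, so $\gamma=0$ on $V^0$. In each model, then, all admissible cells have score $0$, including the observed ones.

\medskip\noindent\emph{Case 2: reciprocation is constant and $u$ has $\rho>0$.}
Scale $u$ so that $\rho=2$, that is, $\gamma_i=\alpha_i+\beta_i+1$. A one-way arc $i\to j$ has $w_{ij}\ge0$. Moreover,
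\begin{equation}\label{eq:absent}
w_{ij}\le0\quad\text{whenever the arc $(i,j)$ is absent.}
\end{equation}
This is clear for a null dyad, and for $j\to i$ it follows from $w_{ji}\ge w_{ij}+w_{ji}+2$.

Let $B$ consist of the nodes $i\in W\setminus\{i_0,j_0,k_0\}$ for which the arcs $(i_0,i)$ and $(i,j_0)$ are absent and $(i,k_0)$ is null. This set is large, and
\begin{equation}\label{eq:B}
\beta_i\le-\alpha^*,\qquad\alpha_i\le-\beta^*,\qquad\gamma_i\le-\gamma^*\qquad(i\in B).
\end{equation}
So one-way arcs into $B$ come from $X$, one-way arcs out of $B$ go to $Y$, and mutual partners of nodes of $B$ lie in $U$. If $\kappa>0$, then $B$ is disjoint from $X\cup Y$ by \eqref{eq:B}, and all arcs $(i,j)$ with $i\in X$, $j\in Y$, $i\neq j$ are present by \eqref{eq:absent}.

Call $i$ a \emph{transit} node if there are one-way arcs $h\to i\to j$. In that case $0\le w_{hi}+w_{ij}\le\kappa+\alpha_i+\beta_i$, so
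\begin{equation}\label{eq:transit}
\kappa\ge1-\gamma_i\quad\text{for every transit node }i.
\end{equation}

\emph{Step 1: $\gamma^*\le0$.} Suppose that $\gamma^*>0$. If $B$ contains no transit node, then $m_i=\delta_i$ for all $i\in B$, and (M) contradicts Lemma~\ref{lem:count} for the pair $U,U$. So $B$ contains a transit node, and \eqref{eq:B} and \eqref{eq:transit} give $\kappa\ge1+\gamma^*>1$.

A node of $X\cap Y$ lies in $W$ and maximizes $\gamma$ there. Hence $X'=X\setminus U$, $Y'=Y\setminus U$ and $U$ are pairwise disjoint. For $v\in U$,
\[
(\alpha^*+\beta_v)+(\alpha_v+\beta^*)=\kappa+\gamma^*-1>0 .
\]
By \eqref{eq:absent}, $v$ receives an arc from every node of $X'$ or sends an arc to every node of $Y'$. With $q=\min(|X'|,|Y'|)$ we obtain
\[
e(X\cup U,\,Y\cup U)\ge q^2+q|U|+\binom{|U|}2\ge\binom{q+|U|}2 .
\]
This contradicts Lemma~\ref{lem:count} for the pair $X\cup U$, $Y\cup U$ and the set $B$.

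\emph{Step 2: $\gamma=0$ on $W$.} By Step 1, a node $i\in W$ with $\gamma_i<0$ has no mutual partner, and so is a transit node. If there is such a node, \eqref{eq:transit} gives $\kappa>1$. By \eqref{eq:B}, each $j\in B$ then has $\gamma_j\le1-\kappa<0$, so all its arcs are one-way. A node of $X\cap Y$ would have $\gamma$-value $\kappa+1>0$, so $X$ and $Y$ are disjoint and $e(X,Y)=|X||Y|$. This contradicts Lemma~\ref{lem:count}.

\emph{Step 3: rounding.} Put $b_i=\alpha_i+1$ on $V^+$ and $b_i=-\beta_i$ on $V^-$. The two definitions agree on $W$ by Step 2. Adding an element of $\Lambda$ to $u$, we may assume that $b$ vanishes at some node of $B$. Then \eqref{eq:B} gives $\alpha^*\le0$ and $\beta^*\le1$, so $b\le1$ on $V^+$ and $b\ge-1$ on $V^-$.

A node $i\in V^+\setminus V^-$ is the tail of a one-way arc $i\to j$, so $b_i\ge b_j+1\ge0$. In the same way $b\le0$ on $V^-\setminus V^+$. Set $b=0$ at isolated nodes. Then $b\in[-1,1]^n$, positive entries occur only on $V^+$, and negative entries occur only on $V^-$. The directions $u$ and $u(b)$ give the same score to every admissible cell.

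For any $b'\in\R^n$, membership of $u(b')$ in $R(x)$ means that
\begin{equation}\label{eq:diff}
b'_i-b'_j\ge1\ \text{ if $i\to j$ is observed},\qquad b'_i-b'_j\le1\ \text{ otherwise}.
\end{equation}
Our vector $b$ satisfies the first condition, because $w_{ij}\geq0$ on one-way arcs. For the second, suppose that $b_i-b_j>1$. Then $b_i>0>b_j$, so $i\in V^+$, $j\in V^-$ and $w_{ij}>0$. The arc $(i,j)$ is present by \eqref{eq:absent}, and it is one-way because an observed mutual cell has score $0$.

For $\xi\in[0,1)$ put $b^\xi_i=\lfloor b_i+\xi\rfloor$. The vector $b^\xi$ still satisfies \eqref{eq:diff}, and it has the form $\mathbf 1_S-\mathbf 1_T$. So $u(b^\xi)\in R(x)$, which says that \eqref{eq:ST} is an equality for this $S$ and $T$. Every admissible cell is therefore optimal for $u(b^\xi)$ and ties with the observed cell of its dyad. Scores are affine in $b$, and $\int_0^1b^\xi\,d\xi=b$. The ties thus hold for $u(b)$, and hence for $u$.
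\end{proof}

\noindent{\bf Remark.} The bound of \cite{JZT15} is the case $T=\emptyset$ of \eqref{eq:ST}. It does not suffice, even for bounded degrees. Take a cycle of $n\ge25$ mutual dyads and add $i\to j$, $j\to k$ and $i\to k$ on three pairwise nonadjacent nodes. Then $0<2m<\sum_v\min(d_v^+,d_v^-)$, but $e-2m=3=\Phi$, so the MLE with constant reciprocation does not exist. After deleting $i\to k$ we have $e-2m=2>1=\Phi$, and it does exist.

\subsection{Universality above the threshold}

Every pointed rational polyhedral cone is linearly isomorphic to one of the form
\[
Z=\{z\in\R^d:z\ge0,\ Gz=0\},
\]
with $d\geq1$ and $G$ an integer matrix. The \emph{size} $L$ of this description is $d$ plus the total number of binary digits of the nonzero entries of $G$. We show that each such cone occurs as $R(x)/\Lambda$. The statement is in the spirit of the universality theorem for three-way tables of \cite{DO06}, which also begins with binary expansion. The device of first placing the variables in a known order is familiar from \cite{Shor91}.

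A \emph{midpoint system} on $N$ points is a set $\T$ of triples $(a,c,b)$ with $1\le a<c<b\le N$, including one triple $\tau_0$ with $a=1$ and $b=N$. Its cone is
\[
K=\{y\in\R^N:\ y_1\le\dots\le y_N,\quad y_a+y_b=2y_c\ \text{ for all }(a,c,b)\in\T\}.
\]

\begin{lemma}\label{lem:mid}
For every $Z$ of size $L$ there is a midpoint system with $N+|\T|=O(L)$ and a linear isomorphism $K/\R\mathbf 1\to Z$, under which each coordinate of $z$ is a difference of two coordinates of $y$.
\end{lemma}

\begin{proof}
Write each nonzero row of $Gz=0$ as an equality between two sums with positive coefficients. Evaluate the sums by doubling and adding, with a new variable for each intermediate result. A variable $z_o$ with $z_o+z_o=z_o$ represents zero and lets us write equalities as additions. Finally, add up all the variables introduced so far, one at a time, and call the total $z_D$. We obtain $D=O(L)$ variables and $O(L)$ equations $z_a+z_b=z_c$. Their nonnegative solutions project bijectively onto $Z$, and they satisfy $z_a\le z_D$ for all $a$.

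Reserve the indices $1,\dots,D$ for these variables, four further consecutive indices for each equation, and one last index $Q=O(L)$. The points of the system are $g_{-2Q},\dots,g_{2Q}$, in this order, together with a point $f_p$ between $g_p$ and $g_{p+1}$ for each $1\le p\le Q$. We use the same symbols for their coordinates. Include the triples $(g_{q-1},g_q,g_{q+1})$ and $\tau_0=(g_{-2Q},g_0,g_{2Q})$. Together with the order, they say exactly that
\[
g_q=g_0+qh,\qquad f_p=g_p+z_p,\qquad 0\le z_p\le h
\]
for some numbers $h,z_1,\dots,z_Q$.

For distinct $p,q\in\{1,\dots,Q\}$, the point $f_q$ lies between $f_p$ and $g_{2q-p}$ in the order. Making it their midpoint imposes $z_q=z_p/2$. For an equation $z_a+z_b=z_c$ with reserved indices $q,\dots,q+3$, impose in this way
\[
z_q=z_a/2,\qquad z_{q+2}=z_b/2,\qquad z_{q+3}=z_c/2,\qquad z_{q+1}=z_{q+3}/2.
\]
The triple $(f_q,f_{q+1},f_{q+2})$, which we include, then expresses the equation. Lastly, impose $z_Q=z_D/2$ and include $(g_Q,f_Q,g_{Q+1})$, so that $h=z_D$. The bounds $z_p\le h$ are now redundant. A point of $K$ is thus specified by an arbitrary $g_0$ and an arbitrary point of $Z$.
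\end{proof}

\begin{theorem}\label{thm:univ}
Let reciprocation be constant or edge-dependent. There is an absolute constant $c_0$ such that, for every cone $Z$ of size $L$ and every $n\ge c_0L$, some network $x$ on $n$ nodes satisfies
\[
\Delta\le\sqrt{2n}+c_0L\qquad\text{and}\qquad R(x)/\Lambda\cong Z\ \text{ (linearly)}.
\]
In particular, its MLE exists if and only if $Z=\{0\}$. Moreover, all the inequalities of Table~\ref{tab:ineq} for the model are strict at $x$.
\end{theorem}

\begin{proof}
Take the system of Lemma~\ref{lem:mid}. Each node $i$ will carry a label $(r_i,c_i,l_i)$. The label is $(a,a,a)$ for a point $a$, or a triple of $\T$, or such a triple reversed. To $y\in K$ we associate
\begin{equation}\label{eq:param}
\alpha_i=y_{r_i},\qquad\beta_i=-y_{l_i},
\end{equation}
so that $w_{ij}=y_{r_i}-y_{l_j}$ and $w_{ij}-w_{ji}=2(y_{c_i}-y_{c_j})$.

Call the null state of $(i,j)$ \emph{permitted} if $r_i\le l_j$ and $r_j\le l_i$. Call $i\to j$ permitted if $r_i\ge l_j$ and at least one of $r_j\le l_i$ and $c_i\ge c_j$ holds. Every dyad has a permitted state. For every $y\in K$, a permitted state has maximal score among the three non-mutual states.

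\medskip\noindent\emph{The network.} Put $n_0=4N+4|\T|$, $k=\lceil\sqrt{2n}\,\rceil$ and $M=n-n_0-k$. If $c_0$ is large enough, then $k\ge4$ and $M\ge n_0+k+2$. The nodes are as follows. By inspection of the labels, each state prescribed below is permitted.
\begin{enumerate}
\item For each point $a$ there is a set $E_a$ of four nodes labelled $(a,a,a)$. They form a directed $4$-cycle with null diagonals.
\item For each $\tau=(a,c,b)\in\T$ there is a set $J_\tau$ of three nodes labelled $(a,c,b)$. Each sends a one-way arc to one node of $E_a$ and receives a one-way arc from one node of $E_b$. Its other dyads with $E_a\cup E_b$ are null.
\item For each such $\tau$ there is a node $v_\tau$ labelled $(b,c,a)$. Its dyads with the three nodes of $J_\tau$ take the three non-mutual states. It sends a one-way arc to one node of $E_c$ and receives one-way arcs from the other three.
\item There are $k$ \emph{hubs}, labelled like $v_{\tau_0}$. Each takes the three non-mutual states with $J_{\tau_0}$. The hubs form a tournament with in- and out-degrees at most $k/2$.
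\item There are $M$ \emph{leaves}, labelled $\tau_0$. Leaf $q$ receives a one-way arc from hub $q$ and sends one to hub $q+1$, with hub numbers read modulo $k$. All its other dyads are null.
\end{enumerate}
Give every remaining dyad a permitted state. We then make some dyads mutual.

For constant reciprocation, make one dyad between two hubs mutual.

For edge-dependent reciprocation, make leaves $q$ and $q+1$ mutual for all $q$ modulo $M$. Number the non-leaves $1,\dots,k+n_0$, with the hubs first and keeping their numbers. Non-leaf $v$ forms null dyads with leaves $v+1$ and $v+2$, since $k\ge4$. Make the first of these two dyads mutual. Each leaf still forms a null dyad with some hub.

A hub has in- and out-degree at most $n_0+k/2+\lceil M/k\rceil+1\le n_0+k+2$. Leaves have degrees at most $4$, and the other nodes at most $n_0+k+1$. This gives the bound on $\Delta$. Every node sends and receives a one-way arc, $m>0$, and in the edge-dependent construction every $m_i>0$. Equality in \eqref{eq:ST} would force $\mathbf 1_S-\mathbf 1_T$ to decrease strictly along every one-way arc, which is impossible on the cycle $E_1$. So all the inequalities of the table are strict.

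\medskip\noindent\emph{Every $u\in R(x)$ satisfies \eqref{eq:param} for a unique $y\in K$.} Index the nodes of $E_a$ cyclically. We have $w_{q,q+1}\ge0\ge w_{q,q+2}$, and the two families have the same sum, so all these scores vanish. Hence $\alpha=y_a$ and $\beta=-y_a$ on $E_a$, for some number $y_a$. For $a<b$, the only permitted state between $E_b$ and $E_a$ is the one-way arc from $E_b$. Therefore $y_a\le y_b$.

We now use one observation repeatedly. Suppose that $j$ and $j'$ have the same values of $\alpha$ and $\beta$, and that $(i,j)$ and $(i,j')$ are observed in different non-mutual states. Then those two states have equal scores, since each is optimal.

Applied to item 2, this gives $(\alpha,\beta)=(y_a,-y_b)$ on $J_\tau$. The dyads of $v_\tau$ with $J_\tau$ give $(\alpha,\beta)=(y_b,-y_a)$ at $v_\tau$. Its dyads with $E_c$ give $y_b-y_c=y_c-y_a$, so $y\in K$. In the same way each hub has $(\alpha,\beta)=(y_N,-y_1)$, and then each leaf has $(\alpha,\beta)=(y_1,-y_N)$.

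\medskip\noindent\emph{Every $y\in K$ comes from a unique $u\in R(x)$.} First let reciprocation be constant, and put $w=y_N-y_1\geq0$. The scores of a dyad of hubs are $0,w,w,2w+\rho$. Both a one-way and a mutual state occur among the hubs, so necessarily $\rho=-w$. With this value the one observed mutual cell is optimal. In any dyad $w_{ij}\le w$, so the mutual score $w_{ij}+w_{ji}+\rho$ is at most $w_{ji}$. Hence all permitted states are optimal too.

Now let reciprocation be edge-dependent. On the leaves we need $\gamma_q+\gamma_{q+1}\ge0\ge\gamma_q+\gamma_{q+2}$. Summing over $q$ shows that all these are equalities, so $\gamma=0$ on the leaves. Every other node has both a mutual and a null dyad with leaves, so necessarily $\gamma=0$ everywhere. With $\gamma=0$, mutual and null cells tie. Mutual dyads were placed only where the null state is permitted, so all observed cells are optimal.

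Thus $R(x)\cong K$. The line $\Lambda$ corresponds to $\R\mathbf 1$, and Lemma~\ref{lem:mid} completes the proof.
\end{proof}

Take $Z$ to be a half-line, so that $L=1$. For every large $n$ we obtain a network with $\Delta\le\sqrt{2n}+c_0$ that passes the test in part 1 or 2 of Theorem~\ref{thm:main} and has no MLE. The bound $\sqrt{2n}-5$ is therefore optimal up to an additive constant, in both models with reciprocation.

\subsection{Computations}\label{sec:comp}

Theorem~\ref{thm:univ} shows that a method valid for all networks must be able to solve general linear systems. We now show that a system of nearly linear size always suffices. The proof combines strong components, as in the Rasch model, with the range trees of \cite{Bentley80}.

\begin{theorem}\label{thm:lp}
For each of the three models and every network $x$, one can construct in $O(n^2\log n)$ operations a cone $\widetilde R$ that projects onto $R(x)$ and is defined by $O(n\log^2n)$ inequalities. Each inequality has at most four nonzero coefficients, all equal to $\pm1$. One linear program with $O(n\log^2n)$ nonzero coefficients then yields a direction $u^*$ whose optimal cells are exactly $\F(x)$. The MLE exists if and only if $u^*\in\Lambda$.
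\end{theorem}

\begin{proof}
Write $u_i(00)=0$, $u_i(10)=\alpha_i$, $u_i(01)=\beta_i$ and $u_i(11)=\gamma_i$. The score of $(i,j,s)$ is then $u_i(s)+u_j(\bar s)$. Take two copies $i,i'$ of each node. For each ordered pair of distinct states $s,t$, put
\[
\varphi_{st}(i)=u_i(s)-u_i(t),\qquad\varphi_{st}(j')=u_j(\bar t)-u_j(\bar s).
\]
The score of $(i,j,s)$ minus that of $(i,j,t)$ equals $\varphi_{st}(i)-\varphi_{st}(j')$.

\medskip\noindent\emph{Closure.} We maintain a set of cells $\G\subseteq\F(x)$, starting with the observed ones. For $i\ne j$, let the bipartite digraph $H_{st}$ have an arc from $i$ to $j'$ if $(i,j,s)\in\G$, and an arc from $j'$ to $i$ if $(i,j,t)\in\G$. For $u\in R(x)$, the function $\varphi_{st}$ is nonincreasing along arcs by Lemma~\ref{lem:dual}, and so it is constant on strong components. Consequently, if $i$ and $j'$ are joined by an arc and lie in one strong component of $H_{st}$, then both $(i,j,s)$ and $(i,j,t)$ belong to $\F(x)$. Add both to $\G$, and repeat until nothing changes.

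The strong components of a digraph on $O(n)$ vertices can be maintained under arc insertions in total time $O(n^2\log n)$ \citep{BFGT16}. In each of the twelve digraphs, a pair $i,j'$ needs inspection only when its ends first enter a common component or when an arc is inserted between them. The closure therefore takes $O(n^2\log n)$ operations.

Let $N_s(i)=\{j\neq i:(i,j,s)\in\G\}$ for the final set $\G$. Since $\G$ contains the observed cells and is contained in $\F(x)$, a direction lies in $R(x)$ if and only if
\begin{equation}\label{eq:sys}
\varphi_{st}(i)\ge\varphi_{st}(j')\qquad\text{for all }i,\ s\ne t\text{ and }j\in N_s(i).
\end{equation}

Number the strong components of $H_{st}$ by distinct integers that decrease along arcs between components. Let $\pi_{st}(v)$ be the number of the component of $v$. We claim that
\begin{equation}\label{eq:dom}
N_s(i)=\{j\ne i:\ \pi_{st}(j')\le\pi_{st}(i)\text{ for all three states }t\ne s\}.
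\end{equation}
The inclusion $\subseteq$ is immediate. Let $j$ belong to the right side, and let $t$ be the observed state of $(i,j)$. If $t=s$ we are done. Otherwise $H_{st}$ has an arc from $j'$ to $i$, so $\pi_{st}(j')\ge\pi_{st}(i)$. The two vertices then lie in one component, and the closure rule gives $(i,j,s)\in\G$.

\medskip\noindent\emph{Compression.} Fix $s$, and regard the three numbers $\pi_{st}(j')$ as keys of $j$. In a sorted list, call a set of positions $\{q2^h+1,\dots,(q+1)2^h\}$ a \emph{dyadic block}. Each position lies in $O(\log n)$ such blocks, and each interval is a union of $O(\log n)$ of them.

Sort the nodes by the first key. Sort a copy of each dyadic block by the second key. Then sort a copy of each dyadic block of these lists by the third key. The resulting \emph{final lists} have total length $O(n\log^2n)$.

In \eqref{eq:dom}, the first key together with the condition $j\ne i$ selects at most two intervals, hence $O(\log n)$ blocks. In each of them the second key selects an initial segment, hence $O(\log n)$ final lists. In each of those the third key selects an initial segment. So $N_s(i)$ is a union of $O(\log^2n)$ initial segments of final lists. Sorting and binary search find all these segments in $O(n\log^3n)$ operations.

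For each $t\ne s$ and each final list $j_1,j_2,\dots$, introduce variables $\psi_1,\psi_2,\dots$ with
\[
\psi_q\ge\varphi_{st}(j_q'),\qquad\psi_{q+1}\ge\psi_q .
\]
Impose $\varphi_{st}(i)\ge\psi_q$ whenever $j_1,\dots,j_q$ is one of the segments that make up $N_s(i)$. These inequalities imply \eqref{eq:sys}. Conversely, if \eqref{eq:sys} holds, they are satisfied by $\psi_q=\max_{p\le q}\varphi_{st}(j_p')$. For zero or constant reciprocation, add the equations $\gamma_i=\alpha_i+\beta_i+\rho/2$, with $\rho/2$ equal to zero or treated as a variable. This defines $\widetilde R=\{v:\Gamma v\ge0\}$.

\medskip\noindent\emph{The linear program.} Following \cite{FRT85}, maximize $\sum_q\xi_q$ subject to $\Gamma v\ge\xi$ and $0\le\xi\le\mathbf 1$. Since $\widetilde R$ is a convex cone, an optimal solution has $\xi_q=1$ for every row that is not identically zero on $\widetilde R$. Its component $v$ therefore lies in $\ri(\widetilde R)$ and projects to some $u^*\in\ri(R(x))$. Now apply Lemma~\ref{lem:dual}.
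\end{proof}

The last result gives lower bounds that complement Theorems~\ref{thm:main} and~\ref{thm:lp}.

\begin{corollary}\label{cor}
Let reciprocation be constant or edge-dependent.
\begin{enumerate}
\item For some networks on $n$ nodes, every polyhedral cone that projects onto $R(x)$ needs $\Omega(n)$ inequalities.
\item For every fixed $\eta>0$, deciding whether the MLE exists is P-complete under logarithmic-space reductions, even for networks with $\Delta\le\sqrt{2n}+n^\eta$.
\item The polytope $P_A$ has $2^{\Theta(n\log n)}$ facets. For some facets, every integer normal direction has an entry of absolute value $2^{\Omega(n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1, apply Theorem~\ref{thm:univ} to an orthant of dimension $d=\Theta(n)$. A cone defined by $r$ inequalities and any number of equations has dimension at most $r$ modulo its lineality space. That space projects into $\Lambda$, so $r\ge d$.

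For 2, the problem is in P because linear programming is. For hardness we use the usual linear encoding of the circuit value problem with NOT and AND gates, which is P-complete \citep{GHR95}. Take a variable $h$, and a variable $0\le z_g\le h$ for each gate $g$. Set $z_g=h$ at true inputs and $z_g=0$ at false inputs. At a NOT gate with input $a$, impose $z_g=h-z_a$. At an AND gate with inputs $a,b$, impose $z_a+z_b-h\le z_g\le\min(z_a,z_b)$. Require the output to equal $h$. With slack variables, this is a cone $Z$ that is nonzero exactly when the circuit accepts.

Apply Theorem~\ref{thm:univ} with $n=\lceil c_0L\rceil^{\lceil1/\eta\rceil}$. The coefficients are bounded and the constructions use only arithmetic on indices, so they run in logarithmic space. Since P is closed under complementation, the claim follows.

For 3, a facet normal is determined, up to $\Lambda$ and a scalar, by at most $3n$ of the $6\binom n2$ equations stating that two cells of a dyad tie. So there are $2^{O(n\log n)}$ facets.

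Now let $Z$ be the ray given by $z_{a+1}=2z_a$ for $1\le a<d$, with $d=\Theta(n)$. For the network of Theorem~\ref{thm:univ}, $R(x)/\Lambda$ is a ray, so $Ax$ lies in the relative interior of a facet. By Lemma~\ref{lem:mid}, two nonzero differences of $\alpha$-coordinates of its normal have ratio $2^{d-1}$. This proves the claim about integer normals. The normal also takes distinct $\alpha$-values on the sets $E_a$ belonging to the points $g_q$, and there are more than $d$ of these. Choose one node from each of $d$ such sets and permute the chosen nodes. The nodes left in place fix both the scalar and the element of $\Lambda$, so we obtain $d!$ distinct facets.
\end{proof}

\subsubsection{Comparison with the case $\rho=0$}

Without reciprocation, $P_A$ is affinely equivalent to the zonotope of a bipartite graph on $2n$ vertices. Its facets come from cuts of that graph, so there are at most $4^n$ of them, and their normals can be chosen with $\alpha_i,\beta_i\in\{0,\pm1\}$. Corollary~\ref{cor} shows that adding the single parameter $\rho$ destroys both properties. By Theorem~\ref{thm:main}, however, none of the complicated facets can be reached by a network satisfying \eqref{eq:D}. We do not know whether the factor $\log^2n$ between Theorem~\ref{thm:lp} and part 1 of Corollary~\ref{cor} can be removed.

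\end{document}
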